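# Lower Bounds for Computing the Truncated Kernel Covering Ellipsoid

Claude

*Autonomous unpublished manuscript*

**Abstract**

Minimum volume covering ellipsoids are used in experimental design, robust statistics and novelty detection, and can be computed accurately in polynomial time. The kernel version of Dolia, Harris, Shawe-Taylor and Titterington retains only the $m$ leading eigenvalues of the weighted covariance matrix. This truncation is shown to change the complexity of the problem. For the inner product kernel, $m=2$ and any fixed tolerance, samples of size $n$ are constructed on which their algorithm, run in exact arithmetic, converges but covers the data only after a number of iterations that is a tower of exponentials of height $\Omega(\log n)$. At tolerance of order $n^{-2}$ the height is $\Omega(n)$. When the tolerance is given in binary, finding covering weights by any method is CLS-hard, even if only one eigenvalue is discarded. The problem is CLS-complete if nearly equal eigenvalues may be retained fractionally. A classical vertex-direction iteration needs a number of steps that is polynomial in $m$, $\log n$ and the inverse tolerance.

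*Key words:* minimum volume covering ellipsoid, kernel methods, multiplicative algorithm, iteration complexity, continuous local search

## 1 Introduction

A novelty detector describes normal data by a small region and flags observations that fall outside it. A classical choice of region is the Minimum Volume Covering Ellipsoid (MVCE). It is determined by weights on the observations. In dimension $m$ the weights are optimal exactly when no observation has squared Mahalanobis distance above $m$, measured with the weighted mean and covariance (Kiefer and Wolfowitz, 1960; Titterington, 1978).

The computation of these weights is well understood. Interior point methods reach tolerance $\epsilon$ at a cost polynomial in $\log(1/\epsilon)$ (Khachiyan, 1996). Titterington's multiplicative algorithm is monotone (Yu, 2010), and its origin-centred form has error $O(1/r)$ after $r$ iterations (Cohen et al., 2019; Chu and Li, 2026).

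In a kernel-defined feature space the covariance matrix can be singular. The Kernel MVCE (KMVCE) method of Dolia et al. (2007) therefore computes the distances from the $m$ leading eigenvectors, which change at every iteration. Their Algorithm 1 runs for a preset number of iterations, 150 in their condition monitoring experiment. The largest training distance is then expected to equal $m$, which is what their stopping rule (18) tests. Its excess over $m$ also controls the empirical term of their false alarm bound. We know of no earlier bound on the work needed to meet this condition after truncation.

In this paper we give two lower bounds. The first concerns Algorithm 1 in exact arithmetic. Even when all weights stay positive, no eigenvalue tie occurs at the cut and the iteration converges, the number of iterations has no elementary bound. For example, on 2048 points in $\mathbb R^8$, at least $2^{65536}$ iterations are needed to reach tolerance 0.036. The second bound limits every possible improvement. No algorithm has cost polynomial in the size of the data and $\log(1/\epsilon)$, unless all problems in the class CLS (continuous local search) can be solved in polynomial time. This also holds for the Gaussian kernel when the bandwidth is part of the input.

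The closest precedents for the first bound are in potential games. Panageas et al. (2023) proved an exponential lower bound for fictitious play. Anagnostides et al. (2026) proved an exponential bound for multiplicative weights and a doubly exponential bound for fictitious play. We borrow their idea of successive phases, each of which suppresses a choice that is needed later. The tower has a different cause: the centre of the ellipsoid converges superlinearly, and this drives the weights of points near the centre to zero doubly exponentially fast.

The second bound is a reduction from the quadratic programs of Fearnley et al. (2025). Liu et al. (2026) likewise realize such programs in the low-order terms of another problem, that of market equilibrium. The ellipsoid programs of Dolia et al. (2006) and Nikolov (2015) handle small eigenvalues in a convex way and are not affected by our results.

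Section 2 defines the problem and gives an upper bound. Sections 3 and 4 contain the two lower bounds, and Section 5 concludes. The Gaussian kernel and membership in CLS are treated in the Appendix.

## 2 The truncated ellipsoid

In this section we fix notation and show that the problem always has a solution.

### 2.1 Scores and covering weights

Let $x_1,\dots,x_n$ be the feature vectors, with repetitions allowed. For the inner product kernel they are the observations themselves. Let $E$ be the span of their differences, and assume $1\le m\le D=\dim E$. For weights $\alpha$ in the probability simplex $\Delta$, put

$$c=\sum_j\alpha_jx_j,\qquad M(\alpha)=\sum_j\alpha_j(x_j-c)(x_j-c)'.$$

Let $\lambda_1\ge\dots\ge\lambda_D$ be the eigenvalues of $M(\alpha)$ on $E$, with orthonormal eigenvectors $u_i$. If $\lambda_m>0$, the *score* of a point is

$$d(x,\alpha)=\sum_{i=1}^m\lambda_i^{-1}\langle u_i,x-c\rangle^2. \tag{1}$$

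Algorithm 1 of Dolia et al. (2007) evaluates (1) from the kernel matrix and iterates

$$\alpha_j^{r+1}=\alpha_j^r\,d(x_j,\alpha^r)/m,\qquad \alpha_j^0=1/n. \tag{2}$$

We call $\alpha$ *$\epsilon$-covering* if $\lambda_m>0$ and, for some choice of eigenvectors, $d(x_j,\alpha)\le m+\epsilon$ for all $j$. Since $\sum_j\alpha_jd(x_j,\alpha)=m$, such weights satisfy

$$\alpha_j\,\bigl(m+\epsilon-d(x_j,\alpha)\bigr)\le\epsilon\quad\text{for all }j. \tag{3}$$

We regard $m$ as given. Scores are unchanged by translating or rescaling the feature vectors.

### 2.2 An upper bound

The step below is of the type introduced by Wynn (1970) and Fedorov (1972). The analysis is that of Khachiyan (1996), which survives truncation.

**Theorem 1** *Start at $\alpha^0$. While some $x_j$ has score above $m+\epsilon$, replace $\alpha$ by $(1-s)\alpha+se_j$, where $s=\epsilon/((m+1)(m+\epsilon))$. This stops at $\epsilon$-covering weights after at most $2m(m+1+\epsilon)^2\epsilon^{-2}\ln n$ steps.*

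**Proof:** The product $F=\lambda_1\cdots\lambda_m$ is the maximum of $\det(U'MU)$ over $U$ with $m$ orthonormal columns. A step replaces $M$ by $(1-s)\bigl(M+s(x_j-c)(x_j-c)'\bigr)$. Taking the old eigenvectors for $U$ shows that $\ln F$ increases by at least

$$m\ln(1-s)+\ln\bigl(1+s(m+\epsilon)\bigr)=\int_0^\epsilon\frac{x\,dx}{(m+x)(m+1+x)}\ge\frac{\epsilon^2}{2(m+1+\epsilon)^2}.$$

Since $M(\alpha)\preceq nM(\alpha^0)$ for every $\alpha$, the total increase is at most $m\ln n$. □

## 3 A lower bound for the multiplicative algorithm

In this section we construct data on which (2) can be followed exactly. Write $\mathrm{tow}(0)=1$ and $\mathrm{tow}(k+1)=2^{\mathrm{tow}(k)}$.

**Theorem 2** *Let $K\ge3$ be an integer, and let $\theta>1$ be rational with numerator and denominator prime to 3. Put $L=\theta^2$ and $\gamma=L-2+1/L$. Let $n$ be a power of two with*

$$n\ge100\max\{K,\;L^{2K+1},\;\gamma^{-1/2}\}.$$

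*There is a sample of size $n$ in $\mathbb Q^{K+1}$ on which iteration (2), with $m=2$ and the inner product kernel, has the following properties:*

*(i) at every iteration all weights are positive and $\lambda_2>\lambda_3$;*

*(ii) $\alpha^r$ converges to 0-covering weights;*

*(iii) $\max_jd(x_j,\alpha^r)>2+\gamma$ for every $r<\mathrm{tow}(K-2)$.*

For any fixed tolerance, however large, we can fix $\theta$ so that $\gamma$ exceeds it, and take $K=\Omega(\log n)$. The choice $\theta=1+1/(3K+1)$ allows $K=\Omega(n)$ with $\gamma$ of order $n^{-2}$.

The example in the Introduction has $\theta=11/10$, $K=7$ and $n=2048$. On that sample the iteration of Theorem 1 reaches tolerance 0.036 in fewer than $2.2\times10^5$ steps. By (i), the data can be rescaled so that the eigenvalue threshold in Algorithm 1 itself selects $m=2$.

### 3.1 The dataset

Let $e_0,\dots,e_K$ be the coordinate vectors and put $H=2\theta^{2K+1}$. The sample consists of two *poles* and $K+1$ groups:

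- $n/4+3$ copies of $He_0$ and $n/4-3$ copies of $-He_0$;
- $G_1$, with $n/2-12K$ points divided equally between $\pm\theta^2e_1$;
- $G_k$ for $2\le k\le K$, with 12 points divided equally among the four vectors $\pm\theta^{2k-1}e_{k-1}\pm\theta^{2k}e_k$;
- $G_{K+1}$, with 12 points divided equally between $\pm\theta^{2K+1}e_K$.

Call $\alpha$ *balanced* if it is positive, rational, and constant on each group and on the copies of each pole. Let $w_k$ be the total weight of $G_k$, and let $p_\pm$ be the total weights of the poles. Define $z$, $\delta$, $v$ and $\xi$ by

$$z=p_+-p_-,\qquad W=\sum_kw_k=\frac{1+\delta}2,\qquad v=\frac{1-\delta-2z^2}{2},\qquad \xi=\frac{z^2}{v}.$$

For balanced weights $c=Hze_0$ and

$$M=\operatorname{diag}(H^2v,\mu_1,\dots,\mu_K),\qquad \mu_k=L^{2k}(w_k+Lw_{k+1}).$$

Suppose that $0<z\le1/10$ and $0\le\delta\le1/10$, and that a single index $k$ maximizes $\mu_k$. Then $v\ge0.44$, so $H^2v>\mu_k$ and the retained axes are $e_0$ and $e_k$. Put $s=w_k+Lw_{k+1}\le L$. The poles have scores $(1\mp z)^2/v$. The score is $\xi+1/s$ on $G_k$, it is $\xi+L/s$ on $G_{k+1}$, and it is $\xi$ on every other group.

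The next weights, marked by a superscript $+$, are therefore balanced. With $\varphi=s\xi$ they satisfy

$$2s\,w_k^+=(1+\varphi)w_k,\qquad 2s\,w_{k+1}^+=(L+\varphi)w_{k+1},\qquad 2s\,w_j^+=\varphi w_j\quad(j\ne k,k+1). \tag{4}$$

From $p_\pm^+=p_\pm(1\mp z)^2/(2v)$ and $W^+=(1+W\xi)/2$ we also obtain

$$z^+=\frac{z(\delta+z^2)}{2v},\qquad \delta^+=\frac{(1+\delta)z^2}{2v}. \tag{5}$$

Thus $z^+>0$, $\delta^+\ge0$ and

$$\max(z^+,\delta^+)\le2\max(z,\delta)^2. \tag{6}$$

### 3.2 The phases of the iteration

To exclude eigenvalue ties we use the 3-adic valuation $\nu$. Here $\nu(x)$ is the exponent of 3 in the rational number $x$, and $\nu(0)=\infty$. By assumption $\nu(L)=0$.

**Lemma 3** *Every $\alpha^r$ is balanced, a single index $k=k(r)$ maximizes $\mu_k$, and the following hold:*

*(a) $0<z\le1/10$, $0\le\delta\le1/10$, $\nu(z)>0$ and $\nu(\delta)>0$;*

*(b) if $k<K$, then $w_{k+1}\ge w_{k+2}=\dots=w_{K+1}$ and $0\le\nu(w_k)<\nu(w_{k+1})\le\nu(w_{k+2})$.*

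*Moreover $k(0)=1$ and $k(r+1)\in\{k(r),k(r)+1\}$.*

**Proof:** Initially $z=6/n$, $\delta=0$, $w_1=1/2-12K/n$ and $w_j=12/n$ for $j>1$. Hence $\mu_1\ge0.38$, while $\mu_j\le24L^{2K+1}/n\le0.24$ for $j>1$. So $k(0)=1$, and (a) and (b) hold.

Assume the assertions at iteration $r$. Then $\nu(2v)=0$, so (5) and (6) preserve (a). If $j\ne k,k+1$, then $\mu_j$ does not involve $w_{k+1}$, and (4) gives

$$2s\,\mu_j^+<(1+\varphi)\mu_j\le(1+\varphi)\mu_k<2s\,\mu_k^+.$$

Only $k$ and $k+1$ can therefore maximize $\mu^+$. This settles the case $k=K$.

If $k<K$, then $\nu(s)=\nu(w_k)\ge0$ and $\nu(\varphi)>0$. By (4),

$$0=\nu(w_k^+)<\nu(w_{k+1}^+)<\nu(w_{k+2}^+),\qquad w_{k+1}^+\ge w_{k+2}^+=\dots=w_{K+1}^+. \tag{7}$$

Consequently $\nu(\mu_k^+)=0<\nu(\mu_{k+1}^+)$, so these two eigenvalues differ. Whichever is larger, (7) gives (b). □

**Proof of Theorem 2:** Part (i) follows from Lemma 3. By (6), at iteration $r$,

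$$\xi\le\bigl(2\max(z,\delta)\bigr)^2\le(12/n)^{2^{r+1}},\qquad \delta\le72/n^2. \tag{8}$$

Call the iterations with $k(r)=k$ *phase $k$*. Each multiplies $w_{k+1}/w_k$ by $(L+\varphi)/(1+\varphi)$. This factor lies in $(1,L)$ and tends to $L$ as $r\to\infty$. During a phase $k<K$, the inequality $\mu_k>\mu_{k+1}$ gives

$$s=w_k+Lw_{k+1}>L^2w_{k+1}. \tag{9}$$

This bounds $w_{k+1}/w_k$, so the phase ends. In phase $K$, equation (4) gives $w_j/w_{K+1}\to0$ for all $j\le K$. The limit has weight $1/4$ on each pole and $1/2$ on $G_{K+1}$. Its scores are $2$, $2/L$ and $0$, which proves (ii).

Let $T_k$ be the first iteration of phase $k$, and let $2\le k<K$. Apply (b), (4) and (8) at iteration $T_k-1$. At iteration $T_k$ we then have

$$\frac{w_{k+1}}{w_k}\le(12/n)^{2^{T_k}}\le(8L^7)^{-2^{T_k}},$$

because the last step multiplied a ratio of at most 1 by $\varphi/(L+\varphi)\le\xi$. At iteration $T_{k+1}$ we have $\mu_{k+1}>\mu_k$ and, by (7), $w_{k+2}\le w_{k+1}$. Hence $w_{k+1}/w_k>1/(2L^3)$ at that iteration. It follows that

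$$L^{T_{k+1}-T_k}>\frac{(8L^7)^{2^{T_k}}}{2L^3}\ge L^{2^{T_k}}.$$

Thus $T_{k+1}>2^{T_k}$. Since $T_2\ge1$, we obtain $T_K\ge\mathrm{tow}(K-2)$.

Finally, in a phase $k<K$, inequality (9) gives

$$s\le W+(L-1)w_{k+1}<W+(L-1)s/L^2.$$

The score on $G_{k+1}$ is therefore at least

$$\frac Ls>\frac{L-1+1/L}{W}=\frac{2(1+\gamma)}{1+\delta}>2+\gamma.$$

The last step uses $\delta\le72/n^2<\min(1,\gamma)/3\le\gamma/(2+\gamma)$. This proves (iii). □

### 3.3 Adding a constant to the scores

If the poles are made equally numerous, then $\xi=0$. The group $G_3$ loses all its weight at once and the ellipsoid never covers the data. Theorem 2 shows that excluding such zero weights does not give a useful bound.

A natural remedy is to multiply $\alpha_j$ by $(d+1)/(m+1)$, in the manner of equation (17) of Dolia et al. (2007). This can still require $n^{\Omega(n)}$ iterations at tolerance of order $n^{-2}$, if ties are resolved in favour of a coordinate axis.

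To see this, take equally numerous poles, $\theta=1+1/(3K+1)$ and the least admissible $n$. Then $z=\delta=0$ throughout. Equation (4) holds with $3s$ in place of $2s$ and with $\varphi=s\le L/2$. The order of the phases and the lower bound on the score follow as before.

Let $\tau_k$ be the length of phase $k$. Since $\varphi/(L+\varphi)\le1/3$ and $2L^3<4$, we get $L^{\tau_k}\ge3^{\tau_{k-1}}/4$ for $2\le k<K$. Initially $w_1/w_2>9$, so $\tau_1\ge2$. By induction $L^{\tau_k}\ge(3/2)^{\tau_{k-1}}$, and hence $\tau_k\ge(K/2)\tau_{k-1}$. Therefore $T_K\ge(K/2)^{K-2}$.

## 4 A lower bound for every algorithm

In this section we show that the dependence on $1/\epsilon$ in Theorem 1 is unlikely to be replaceable by a dependence on $\log(1/\epsilon)$. Symbols introduced in Section 3 are now reused.

### 4.1 Statement of the result

The class CLS contains the problem of finding approximate stationary points of smooth functions on polytopes. It equals PPAD ∩ PLS (Fearnley et al., 2023). We use the following complete problem, stated after an affine change of variables and a rescaling.

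**Theorem 4** (Fearnley et al., 2025). *The following problem is CLS-complete. The input is a rational symmetric $N\times N$ matrix $Q$ and a rational vector $b$, with entries in $[-1,1]$, and a rational $\delta\in(0,1)$, all in binary. With $g(t)=Qt+b$, find $t\in[-1,1]^N$ such that, for each $i$, $g_i(t)\le\delta$ unless $t_i=1$, and $g_i(t)\ge-\delta$ unless $t_i=-1$.*

The score (1) can jump where $\lambda_m=\lambda_{m+1}$. The following relaxation allows nearly equal eigenvalues to share the last retained places.

**Definition 5** *An $\epsilon$-cut at $\alpha$ is a sequence $1\ge\omega_1\ge\dots\ge\omega_D\ge0$ with sum $m$ such that $\omega_i=0$ when $\lambda_i=0$, and such that $\lambda_i>(1+\epsilon)\lambda_k$ implies $\omega_i=1$ or $\omega_k=0$. The weights are weakly $\epsilon$-covering if, for some $\epsilon$-cut and some choice of eigenvectors,*

$$\sum_{i:\,\omega_i>0}\omega_i\lambda_i^{-1}\langle u_i,x_j-c\rangle^2\le m+\epsilon\quad\text{for all }j.$$

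Weights that are $\epsilon$-covering are weakly $\epsilon$-covering. If $\lambda_m>(1+\epsilon)\lambda_{m+1}$, the only $\epsilon$-cut is $(1,\dots,1,0,\dots,0)$ and the two notions agree.

**Theorem 6** *Let $m$ and $\epsilon\in(0,1)$ be part of the input, with $\epsilon$ in binary.*

*(i) For rational data and the inner product kernel, finding weakly $\epsilon$-covering weights is CLS-hard, even when $D=m+1$. The same therefore holds for $\epsilon$-covering weights.*

*(ii) For rational data and the Gaussian kernel, with the bandwidth given in binary, finding $\epsilon$-covering weights is CLS-hard.*

*(iii) For a rational positive semi-definite kernel matrix, finding weakly $\epsilon$-covering weights is CLS-complete, in the sense of being polynomial-time equivalent to the problem of Theorem 4.*

We prove (i) here, and (ii) and (iii) in the Appendix. The data lie near the vertices of a simplex. Each variable of the quadratic program is represented by splitting a vertex into two points. One further point, just above the centroid, excludes unwanted solutions.

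### 4.2 The dataset

Given $Q$, $b$ and $\delta$, put

$$Y=4N,\quad p=Y^2,\quad m=p-1,\quad h=p^{-3},\quad \eta=\delta^2p^{-C},\quad \epsilon=\eta^3,$$

where $C$ is a sufficiently large absolute integer constant. In this section and in Appendix A.1, $O(\cdot)$ hides a power of $p$ whose exponent does not depend on $C$.

For $i\le N$ define $w_i\in\mathbb Q^p$ as follows. For $k\le N$, let $w_{ik}$ be $1$ if $k>i$, $0$ if $k=i$, and $-1-Q_{ik}$ if $k<i$. Let $w_{i,N+1}=-\sum_{k\le N}w_{ik}$. These coordinates contribute at most $8N^2\le p-2$ to $\|w_i\|^2$. We can therefore choose $w_{i,N+2}=-w_{i,N+3}$ in polynomial time, and set the remaining coordinates to zero, so that

$$\mathbf 1'w_i=0,\qquad \|w_i\|^2=p-1-Q_{ii}+O(\eta),\qquad w_{ik}w_{ki}=-1-Q_{ik}\quad(k\le N,\ k\ne i). \tag{10}$$

Write points as $(z,y)\in\mathbb R^p\times\mathbb R$. The sample is

$$x_i^\pm=(e_i,0)\pm\bigl(\eta w_i+\eta^2b_i(e_i-e_{N+1}),\ \eta Y\bigr)\quad(i\le N),$$

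$$x_i=(e_i,0)\quad(N<i\le p),\qquad x_*=(\mathbf 1/p,\ h).$$

Here $E=\{(v,s):\mathbf 1'v=0\}$, which has dimension $m+1$. Let $a_i$ be the total weight of the one or two points attached to $e_i$.

The next lemma shows that no retained axis of a covering ellipsoid can be very short. It allows a perturbation of the data, for use with the Gaussian kernel.

**Lemma 7** *Let $\psi_j$ be points of a Hilbert space containing $\mathbb R^{p+1}$, each within $\eta$ of the corresponding sample point. For some weights on these points, suppose that $\lambda_m>0$, that $u_m$ lies within $\eta$ of $E$, and that $\sigma_j=\langle u_m,\psi_j-c\rangle$ satisfies $\sigma_j^2\le2p\lambda_m$ for all $j$. Then $\lambda_m\ge p^{-4}$.*

**Proof:** Suppose that $\lambda_m<p^{-4}$. Put $B=\sqrt{2p\lambda_m}$, and let $(v,s)$ be the projection of $u_m$ onto $E$. The function $\langle(v,s),\cdot\rangle$ varies by at most $2B+2\eta$ on the convex hull of the unperturbed sample. That hull contains the points $(e_i,0)$, $(\mathbf 1/p,0)$ and $x_*$. Hence

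$$|v_i|\le2B+2\eta,\qquad h|s|\le2B+2\eta.$$

Since $p\ge16$, the first inequality gives $\|v\|^2\le8p^2\lambda_m+O(\eta)\le1/32+O(\eta)$. Thus $|s|\ge0.98$, and the second inequality gives $B\ge0.48h$.

Consider the affine function

$$\ell_i(x)=1/p+\bigl\langle\bigl(e_i-\mathbf 1/p,\,-1/(ph)\bigr),\,x\bigr\rangle.$$

It equals 1 at $(e_i,0)$, and vanishes at the other points $(e_k,0)$ and at $x_*$. We have $\sum_j\alpha_j\sigma_j=0$, and the eigenvector equation reads $\sum_j\alpha_j\sigma_j\psi_j=\lambda_mu_m$. Therefore

$$B\bigl(a_i+O(\eta)\bigr)\ge\Bigl|\sum_j\alpha_j\sigma_j\ell_i(\psi_j)\Bigr|=\lambda_m\Bigl|v_i-\frac{s}{ph}\Bigr|\ge\frac{0.9\lambda_m}{ph}=\frac{0.45B^2}{p^2h}.$$

It follows that $a_i\ge1/(5p^2)$ for every $i$.

For any unit vector $q\perp\mathbf 1$, the weighted variance of $\langle(q,0),\psi_j\rangle$ is now at least

$$\min_\kappa\sum_ia_i(q_i-\kappa)^2-O(\eta)\ge\frac1{6p^2}.$$

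These directions form an $m$-dimensional space. So $\lambda_m\ge1/(6p^2)>p^{-4}$, a contradiction. □

### 4.3 Recovering a solution of the quadratic program

**Proof of Theorem 6(i):** Let $\alpha$ be weakly $\epsilon$-covering. Variances and covariances below are taken with these weights.

*Step 1: the discarded direction.* Since $D=m+1$, we have $\omega_m\ge1/2$. Lemma 7, applied to the sample itself, gives $\lambda_m\ge p^{-4}$. Also $\lambda_{m+1}\le\operatorname{Var}(y)\le h^2=p^{-6}$. Thus $\alpha$ is $\epsilon$-covering.

The squared projection of $(0,1)$ onto the retained space is at most $\operatorname{Var}(y)/\lambda_m\le p^{-2}$. So the discarded eigenvector is proportional to $(-\beta,1)$, where

$$\mathbf 1'\beta=0,\qquad \|\beta\|^2\le2p^4\operatorname{Var}(y). \tag{11}$$

The map $\zeta(z,y)=z+y\beta$ annihilates exactly this direction. It sends the affine hull of the data onto the hyperplane $\mathbf 1'\zeta=1$. The score is therefore the ordinary squared Mahalanobis distance within that hyperplane. In homogeneous coordinates this says

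$$d(x,\alpha)+1=\zeta(x)'S^{-1}\zeta(x),\qquad S=\sum_j\alpha_j\zeta(x_j)\zeta(x_j)'. \tag{12}$$

By convexity of the score, $(S^{-1})_{ii}\le p+\epsilon$ for every $i$.

*Step 2: the weights.* By (11), $\zeta_*=\zeta(x_*)=\mathbf 1/p+h\beta$ is a probability vector with $\|\zeta_*\|^2\le1/2$. Since $S\preceq2I$,

$$\zeta_*'S^{-1}\zeta_*=\sum_i\zeta_{*i}\Bigl[(S^{-1})_{ii}-(e_i-\zeta_*)'S^{-1}(e_i-\zeta_*)\Bigr]\le p+\epsilon-\frac{1-\|\zeta_*\|^2}{2}\le p+\epsilon-\frac14.$$

By (3), the weight of $x_*$ is at most $4\eta^3$. Hence $\operatorname{Var}(y)$ and $\lambda_{m+1}$ are $O(\eta^2)$, and $\beta=O(\eta)$. Next,

$$a_i+O(\eta)=S_{ii}\ge1/(S^{-1})_{ii}\ge1/(p+\epsilon).$$

Since $\sum_ia_i\le1$, this gives $a_i=1/p+O(\eta)$.

Let $\alpha_i^\pm$ be the weights of $x_i^\pm$. Put $t_i=(\alpha_i^+-\alpha_i^-)/a_i$ for $i\le N$, and extend $t$ by zeros to $\mathbb R^p$ where necessary. With $\Pi=I-\mathbf 1\mathbf 1'/p$,

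$$\operatorname{Cov}(z)=\Pi/p+O(\eta),\qquad \operatorname{Cov}(z,y)=\eta Y\Pi t/p+O(\eta^2).$$

The eigenvector equation gives $\operatorname{Cov}(z)\beta=\operatorname{Cov}(z,y)+\lambda_{m+1}\beta$. Therefore

$$\beta=\eta Y\Pi t+O(\eta^2). \tag{13}$$

*Step 3: the scores.* Write $\zeta(x_i^\pm)=e_i\pm f_i$. By (13), $w_{ii}=0$ and $Y^2=p$,

$$f_i=\eta w_i+O(\eta^2),\qquad e_i'f_i=\eta^2\Bigl(b_i+pt_i-\sum_kt_k\Bigr)+O(\eta^3).$$

Put $A=\operatorname{diag}(a_i)$ and $R=\sum_{k\le N}t_k(e_kw_k'+w_ke_k')$. Then $S=A+\eta R/p+O(\eta^2)$, and so

$$S^{-1}=A^{-1}-\eta pR+O(\eta^2).$$

By (10),

$$e_i'Rw_i=t_i\|w_i\|^2+\sum_{k\le N}t_kw_{ki}w_{ik}=pt_i-\sum_kt_k-(Qt)_i+O(\eta).$$

Substitution in (12) gives

$$d(x_i^+,\alpha)-d(x_i^-,\alpha)=4e_i'S^{-1}f_i=4p\eta^2g_i(t)+O(\eta^3). \tag{14}$$

*Step 4: rounding.* Suppose that $g_i(t)>\delta/2$. By (14), $d(x_i^-,\alpha)\le m+\epsilon-p\eta^2\delta$. Then (3) gives $\alpha_i^-\le\eta/(p\delta)$, so $1-t_i=O(\eta/\delta)$. In the same way, $g_i(t)<-\delta/2$ implies $1+t_i=O(\eta/\delta)$.

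Set $\hat t_i=\operatorname{sign}g_i(t)$ in these two cases, and $\hat t_i=t_i$ otherwise. Each $g_i$ changes by $O(\eta/\delta)$, which is at most $\delta/2$. Hence $\hat t$ solves the problem of Theorem 4. Both the construction and the recovery take polynomial time. □

## 5 Conclusions

We have shown that discarding eigenvalues changes the complexity of the covering ellipsoid. The multiplicative algorithm can need a non-elementary number of iterations, and a vertex-direction step removes this defect. High accuracy remains CLS-hard for every method, even with one discarded eigenvalue.

These are worst-case results. Theorem 2 uses symmetric data and exact arithmetic, and the Gaussian reduction uses a very large bandwidth. We have proved membership in CLS only for weakly covering weights. It would be interesting to know whether resolving eigenvalue ties exactly makes the problem harder still.

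## A The remaining parts of Theorem 6

Below, "poly" denotes a polynomial in the length of the input.

### A.1 The Gaussian kernel

**Proof of Theorem 6(ii):** We first put the sample of Section 4.2 in general position. Let $\tilde x_j=x_j+\tau q_j$, where the $q_j$ are distinct integer points, of polynomial length, on a moment curve in $E$. For any $p$ indices, the Gram determinant of the differences from one of these points is a nonzero polynomial in $\tau$. Its coefficients have polynomial length, so it has no root in an interval $(0,2^{-\mathrm{poly}})$.

Choose $\tau$ of polynomial length in this interval, with $\|\tilde x_j-x_j\|\le\eta^4$. The determinants are then nonzero rationals of polynomial length. Hence we can compute $\chi=2^{-\mathrm{poly}}\le1$ such that

$$\Bigl\|\sum_{j\in J}\gamma_j\tilde x_j\Bigr\|\ge2\chi\|\gamma\|\quad\text{whenever }|J|=p,\ \gamma\in\mathbb R^J\text{ and }\sum_{j\in J}\gamma_j=0. \tag{15}$$

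Take the data $\tilde x_j$, the tolerance $\epsilon/2$, and the kernel $\exp(-\|x-\tilde x\|^2/2\rho^2)$ with $\rho=\chi^{-2}\eta^{-4}$. A feature map is

$$\phi(x)=e^{-\|x\|^2/2\rho^2}\bigl(1,\ x/\rho,\ x^{\otimes2}/(\sqrt{2!}\,\rho^2),\ \dots\bigr).$$

We may replace the feature vectors by $\psi_j=\rho(\phi(\tilde x_j)-\phi(0))$. Identifying the component of degree one with $\mathbb R^{p+1}$, we have $\psi_j=\tilde x_j+O(1/\rho)$. In particular, (15) holds for the $\psi_j$ with $\chi$ in place of $2\chi$.

Let $\alpha$ be $(\epsilon/2)$-covering for these vectors. Let $J$ index its $p$ largest weights, and let $a$ be the least of them. By (15), $\lambda_m\ge a\chi^2$. In the notation of Lemma 7,

$$u_m=\sum_j\gamma_j\psi_j,\qquad \gamma_j=\alpha_j\sigma_j/\lambda_m,\qquad \sum_j\gamma_j=0.$$

Since $\alpha_j\sigma_j^2\le\lambda_m$, we have $\gamma_j^2\le\alpha_j/\lambda_m\le\chi^{-2}$ for $j\notin J$. Fix $j_0\in J$. It follows that $\sum_{j\in J}\gamma_j(\psi_j-\psi_{j_0})=O(\chi^{-1})$. By (15) and the zero sum, every $\gamma_j$ is $O(\chi^{-2})$. Thus $u_m$ lies within $O(\chi^{-2}/\rho)=O(\eta^4)$ of $\sum_j\gamma_j\tilde x_j\in E$. Lemma 7 now gives $\lambda_m\ge p^{-4}$.

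The weighted covariance operators of the $\psi_j$ and of the original $x_j$ differ by $O(\eta^4)$. The second has $\lambda_{m+1}\le p^{-6}$. So there is a contour of bounded length that encloses exactly the $m$ leading eigenvalues of each operator, at distance at least $p^{-4}/4$ from both spectra and from zero.

The operator $\sum_{i\le m}\lambda_i^{-1}u_iu_i'$ is the Cauchy integral of $\lambda^{-1}(\lambda I-M)^{-1}$ along this contour. By the resolvent identity, the two sets of scores differ by $O(\eta^4)$, which is at most $\epsilon/2$. Hence $\alpha$ is $\epsilon$-covering for the original sample, and Section 4.3 applies. □

### A.2 Membership in CLS

**Proof of Theorem 6(iii):** Hardness follows from (i). For membership we smooth the objective of Theorem 1. Let $\lambda_*\ge2^{-\mathrm{poly}}$ be the least eigenvalue of $M(\alpha^0)$ on $E$. Put $\mu=\epsilon/4$ and choose $\tau=2^{-\mathrm{poly}}$ with

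$$\tau\le\frac{\epsilon\lambda_*}{10Dm(m+1)}.$$

Define

$$\Phi(\alpha)=\max\Bigl\{\operatorname{tr}\bigl[\Omega\ln(M(\alpha)+\tau I)\bigr]-\tfrac\mu2\operatorname{tr}\Omega^2:\ 0\preceq\Omega\preceq I,\ \operatorname{tr}\Omega=m\Bigr\}.$$

The maximizer is the Frobenius projection of $\mu^{-1}\ln(M+\tau I)$ onto the feasible set. Its eigenvectors are the $u_i$. Its eigenvalues $\omega_i$ are obtained by subtracting a common constant from $\mu^{-1}\ln(\lambda_i+\tau)$ and clipping to $[0,1]$. In particular,

$$\omega_i<1\text{ and }\omega_k>0\quad\Longrightarrow\quad\lambda_i+\tau<e^\mu(\lambda_k+\tau). \tag{16}$$

The maximizer is unique and commutes with $M$. So the gradient of $\Phi$ along $\Delta$ is the vector $\hat d$ with entries

$$\hat d_j=\sum_i\omega_i(\lambda_i+\tau)^{-1}\langle u_i,x_j-c\rangle^2,$$

and $\sum_j\alpha_j\hat d_j\le m$. Projection is nonexpansive, so some $\Lambda=2^{\mathrm{poly}}$ bounds both $\|\hat d\|$ and its Lipschitz constant. Both $\Phi$ and $\hat d$ can be computed from the kernel matrix, to any number of bits, in polynomial time.

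Let $G(\alpha)$ be the projection of $\alpha+\hat d/\Lambda$ onto $\Delta$. Consider the task of finding $\alpha$ with $\|G(\alpha)-\alpha\|\le\epsilon/(6\Lambda)$. It lies in PPAD by the usual reduction of approximate fixed points to Sperner's lemma (Papadimitriou, 1994), which needs only approximate values of $G$. It lies in PLS because

$$\Phi(G(\alpha))\ge\Phi(\alpha)+\tfrac\Lambda2\|G(\alpha)-\alpha\|^2,$$

so rounding $G$ and $\Phi$ to polynomially many bits gives a local search whose local optima are solutions. The task is therefore in CLS. At a solution, the optimality condition for the projection gives

$$\hat d_j\le\sum_k\alpha_k\hat d_k+3\Lambda\|G(\alpha)-\alpha\|\le m+\epsilon/2\quad\text{for all }j.$$

It remains to remove $\tau$. We have $\omega_m\ge1/D$, and $\langle u_m,x_j-c\rangle^2\ge\lambda_*$ for some $j$. Hence $\lambda_m+\tau\ge\lambda_*/(D(m+1))$. If $\omega_k>0$, then either $k\le m$, or $\omega_m<1$ and (16) applies. In both cases $\lambda_k+\tau\ge\lambda_*/(2D(m+1))$. By the choice of $\tau$,

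$$\lambda_k+\tau\le\bigl(1+\epsilon/(4m)\bigr)\lambda_k\quad\text{whenever }\omega_k>0.$$

Together with (16) and $e^{\epsilon/4}(1+\epsilon/4)\le1+\epsilon$, this shows that $\omega$ is an $\epsilon$-cut. The sums in Definition 5 are at most $(1+\epsilon/(4m))(m+\epsilon/2)\le m+\epsilon$. Thus $\alpha$ is weakly $\epsilon$-covering. □
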